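# How Many Agents Must Be Polled? Minimax Regret for Multi-agent Bandits with Minimum Reward Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-agent multi-armed bandit (MA-MAB) with minimum reward guarantees, one of $m$ arms is pulled on behalf of $n$ agents in each of $T$ rounds. The aim is to maximize social welfare while giving every agent a prescribed fraction, at most $c$, of the mean reward of her best arm. The existing algorithm observes all $n$ rewards after every pull. We determine what is achievable when only $k$ agents can be polled per round.

For every symmetric norm used to aggregate the agents' shortfalls, we identify an explicit *polling number* $\kappa$. For long horizons, the minimax per-capita regret in welfare and fairness is $\tilde\Theta\big((c^2m(1+\kappa/k))^{1/3}T^{2/3}\big)$. Up to logarithmic factors, $\kappa$ ratings per round are therefore necessary and sufficient to match full feedback.

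For $\ell_p$ norms with $p\le2$, which include the original fairness regret, $\kappa=\min(n,m)$. For $p>2$, it grows as $n^{1-2/p}$. For $p\le 2$ we also determine the rate at every horizon, which reveals an intermediate $T^{4/5}$ regime, and show that one rating per round gives regret $\tilde O(\sqrt{mT})$ if the guaranteed amounts are known.

## 1 Introduction

In a stochastic multi-armed bandit, a decision maker repeatedly pulls an arm and learns from the reward it returns. In the multi-agent version of Hossain, Micha and Shah [11], each pull is a public decision that rewards $n$ agents differently. Maximizing total reward may then leave a minority with nothing.

Manupriya, Himanshu, Jagarlapudi and Ghalme [17] address this by promising agent $i$ a fraction $C_i$ of the mean reward of her favourite arm. Their algorithm, RewardFairUCB, has welfare regret $\tilde O(\sqrt T)$ and fairness regret $\tilde O(T^{3/4})$. One of their examples is a television channel choosing among genres, which they simulate with $6039$ viewers and $18$ genres. The algorithm needs every viewer to rate every broadcast.

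A real channel can ask only a few viewers. This is enough for welfare, since one random rating is an unbiased estimate of the average reward. Fairness is harder. The promise to a viewer depends on how much she likes genres that may never be worth broadcasting, and one noisy rating does not reveal whether that promise is kept. Small shortfalls can be found only by questioning the same people many times. Rare shortfalls can be found only by questioning many people.

We ask how many ratings per round are needed. For the fairness regret of [17] in a large population, the answer is about one per *arm*.

### 1.1 Related Work

Work on Nash welfare in MA-MAB [11, 12, 22], like [17], observes the whole reward vector. Bandits with unknown linear constraints similarly receive a measurement of every constraint in each round [9].

The closest precedent for a guarantee tied to an unknown best arm is the cost-subsidy problem of Sinha et al. [20]. It has one guarantee, known costs, and minimax regret $\tilde\Theta(m^{1/3}T^{2/3})$. The exponent $2/3$ arises here for the same reason: an arm that defines a guarantee can be expensive to sample. Our subject is the dependence on the population, the polling budget and the measure of unfairness. Wang et al. [21] estimate functionals of a population of noisy means, and Ge et al. [10] study social choice with few queries per voter. Neither considers regret under individual guarantees.

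We borrow several techniques.

- Subsampling at geometric rates and keeping the largest entries of each sample comes from sketching [13, 8, 18]. The exponent $1-2/p$ and the treatment of general symmetric norms have streaming counterparts [13, 5].
- Our algorithm combines Exp3 [3] with the exponential constraint multiplier of Sinha and Vaze [19]. Cancelling estimation error against a negative regret term is in the spirit of [1, 14].
- The proofs use sparse approximation of mixed strategies [2, 16] and moment matching [15, 7].

### 1.2 Main Results and Organization of the Paper

Section 2 defines the polling number and states the main result, Theorem 1. Table 1 lists some of its cases. Section 3 constructs a panel of agents that detects the unfairness of every policy. Section 4 presents the algorithm, PanelFair, which requires feasibility but no Slater condition. Section 5 proves matching lower bounds against arbitrary adaptive polling.

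| Measure of unfairness in a round | Ratings per round needed to match full feedback |
|---|---|
| Mean shortfall, as in [17] | $\min(n,m)$ |
| $\ell_p$ norm of shortfalls, $1\le p\le2$ | $\min(n,m)$ |
| $\ell_p$ norm of shortfalls, $p>2$ | $n^{1-2/p}\min(n,m)^{2/p}$ |
| Mean of the $\rho n$ largest shortfalls | $\min(n,m/\rho)$ |
| Largest shortfall | $n$ |

*Table 1: Polling numbers. At long horizons, each is necessary and sufficient up to logarithmic factors.*

## 2 Setting and Preliminaries

A pull of arm $j\in[m]$ generates a reward vector in $[0,1]^n$ from a fixed unknown distribution, independently of the past. Its $i$th coordinate has mean $A_{i,j}$. Coordinates may be dependent. Write $A_i$ for row $i$ of $A$, and $A_i^\star=\max_jA_{i,j}$.

In round $t$, the algorithm chooses a distribution $\pi^t\in\Delta_m$ and draws an arm $j_t\sim\pi^t$. It then chooses at most $k$ agents and observes their rewards, which we call *ratings*. The case $k=n$ is the feedback model of [17].

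**Definition 1 (Minimum reward guarantee [17]).** Given known fractions $C_i\in[0,c]$, the *floor* of agent $i$ is $b_i=C_iA_i^\star$. Her *shortfall* under $\pi$ is
$$v_i(\pi)=(b_i-\langle A_i,\pi\rangle)_+ .$$
A policy is *fair* if $v(\pi)=0$. An instance is *feasible* if it has a fair policy.

Let $w(\pi)=\frac1n\sum_i\langle A_i,\pi\rangle$, and let $\pi^*$ maximize $w$ among fair policies. We aggregate shortfalls with a *symmetric norm* $\|\cdot\|$ on $\mathbb R^n$, meaning a norm invariant under permutations and sign changes. We normalize it so that $\|(1,\dots,1)\|=1$.

**Definition 2 (Regrets).**
$$\mathcal R_{\rm SW}=\mathbb E\sum_{t=1}^T\big(w(\pi^*)-w(\pi^t)\big),\qquad \mathcal R_{\rm FR}=\mathbb E\sum_{t=1}^T\|v(\pi^t)\|.$$
The minimax regret $\mathcal R^*$ is the infimum over algorithms of the supremum of $\max\{\mathcal R_{\rm SW},\mathcal R_{\rm FR}\}$ over feasible instances with $\max_iC_i\le c$.

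For $\|v\|=\frac1n\sum_i|v_i|$, these are the expected regrets of [17] divided by $n$. Throughout, $n\ge8$, $T\ge m\ge4$, $1\le k\le n$ and $1/T\le c\le1$. Tildes hide fixed powers of $\log(nmT)$, uniformly over the norm and all parameters.

### 2.1 The Polling Number

Let $\varphi(x)$ be the norm of the indicator vector of $x$ agents, so that $\varphi(0)=0$ and $\varphi(n)=1$. Symmetric norms are monotone on nonnegative vectors. Averaging over permutations of a nonempty set $I$ therefore gives
$$\|v\|\ge\varphi(|I|)\,\frac1{|I|}\sum_{i\in I}v_i\qquad(v\ge0).\tag{1}$$
In particular, $\varphi$ is nondecreasing and $\varphi(x)/x$ is nonincreasing.

**Definition 3 (Polling number).** The polling number $\kappa$ and an auxiliary constant $\nu$ are
$$\kappa=\max_{x\in[n]}\frac{n\varphi(x)^2}{x}\min\{x,m\},\qquad \nu=\max_{x\in[n]}\frac{n\varphi(x)^2}{x}.$$

Both lie in $[1,n]$. Table 1 follows by substituting $\varphi(x)=(x/n)^{1/p}$ and $\varphi(x)=\min\{1,x/(\rho n)\}$. For $\ell_p$ norms with $p\le2$, we have $\nu=1$.

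**Theorem 1.**

1. *For every symmetric norm and every $T\ge mn^3/c^4$,*
$$\mathcal R^*=\tilde\Theta\Big(\big(c^2m(1+\kappa/k)\big)^{1/3}\,T^{2/3}\Big).$$
2. *If $\nu=1$, then for every $T\ge m$ we have $\mathcal R^*=\tilde\Theta\big(\sqrt{mT}+\min\{cT,\Gamma\}\big)$, where*
$$\Gamma=(c^2m)^{1/3}T^{2/3}+\min\Big\{\Big(\frac{c^2m\min(n,m)}{k}\Big)^{1/3}T^{2/3},\ \Big(\frac{c^3m}{k}\Big)^{1/5}T^{4/5}\Big\}.$$

For example, take the mean shortfall, constant $c$ and $n\ge m$. With one rating per round, the rate is $m^{1/5}T^{4/5}$ up to $T=m^{7/2}$, and $m^{2/3}T^{2/3}$ afterwards. With $m$ or more ratings, it is $m^{1/3}T^{2/3}$.

Both halves of the proof concern the number of exploration rounds needed to attain unfairness $\varepsilon$ per round. This number will be
$$B(\varepsilon)=\frac{mc^2}{\varepsilon^2}\Big(1+\frac{\kappa(\varepsilon)}k\Big),\qquad \kappa(\varepsilon)=\max_{x\in[n]}\frac{n\varphi(x)^2}{x}\min\Big\{x,m,\frac c{\varepsilon^2}\Big\}.\tag{2}$$
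If $\varepsilon\le c/\sqrt n$, then $\kappa(\varepsilon)=\kappa$. If $\nu=1$, then $\kappa(\varepsilon)=\min\{n,m,c/\varepsilon^2\}$.

## 3 Warmup: A Panel That Detects Unfairness

For the mean shortfall, a natural plan is to sample about $1/\varepsilon^2$ agents and collect $m/\varepsilon^2$ ratings from each. This gives regret of order $T^{4/5}$. At long horizons it is wasteful, because a rare shortfall matters only if it is large, and a large shortfall takes few ratings to detect. We therefore use samples of many sizes and study the larger ones less closely.

Fix $\varepsilon\in[1/T,c]$. Put $x_\ell=\lfloor n2^{1-\ell}\rfloor$ and $\theta_\ell=\varphi(x_\ell)$. Let $h\ge1$ be the least integer with $\theta_{h+1}\le1/T$. Then $h\le\log_2(2n)$, and for $\ell\in[h]$,
$$2^\ell\le 2n/x_\ell,\qquad 2^\ell\theta_\ell^2\le2\nu.\tag{3}$$
Set
$$s=\Big\lceil\min\Big\{\frac m\varepsilon,\frac{3c\log(4n)}{\varepsilon^2}\Big\}\Big\rceil,\qquad D=\big\lceil\min(m,s)\log(m+s)+\log(hT)\big\rceil .$$
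Thus $D=\tilde O(\min\{m,c/\varepsilon^2\})$.

The *panel* has $h$ levels. Level $\ell$ has $4D2^\ell$ *seats*, each filled by an independent, uniformly random agent. An agent may occupy several seats. Let $K$ be the total number of seats.

A *group* $S$ is a set of $D$ seats from one level $\ell$, and its weight is $\theta_S=\theta_\ell$. For a vector $y$ indexed by agents or seats, $y(S)$ denotes its average over the seats of $S$. We also allow an empty group of weight zero. Define
$$G(\pi)=\max_S\ \theta_S\,(b-A\pi)(S)\ \ge0 .$$

**Lemma 1.** *With probability at least $1-1/T$, every $\pi\in\Delta_m$ satisfies $\|v(\pi)\|\le h\,(G(\pi)+3\varepsilon)$.*

The proof is in Appendix A. Every fair policy has $G(\pi)=0$. We may therefore enforce the guarantees of the groups in place of those of the population.

## 4 The Proposed Algorithm and Analysis

PanelFair has two phases. Phase I computes a lower estimate $\underline b$ of the floor of each seat. Phase II learns a policy from one rating per round.

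**Polling in Phase II.** Draw $\ell$ uniformly from $\{0,\dots,h\}$. If $\ell=0$, poll a uniformly random agent. Otherwise, poll the occupant of a uniformly random seat of level $\ell$. A nonempty group $S$ of level $\ell$ contains the polled seat with probability $q_S=1/(4(h+1)2^\ell)$. By (3),
$$\theta_S^2/q_S\le\sigma^2:=8(h+1)\nu.\tag{4}$$

Number the rounds of Phase II from $1$, and let $X_t$ be the rating in round $t$. Define
$$Z_t^0=(h+1)(1-X_t)\,\mathbf 1\{\ell=0\},\qquad Z_t(S)=\frac{1-X_t}{q_S}\,\mathbf 1\{\text{the polled seat is in }S\},$$
with $Z_t(\emptyset)=0$. Given $j_t=j$, these have means $1-w(e_j)$ and $L_j(S):=1-A_{\cdot,j}(S)$.

**Estimates.** Let $N_j^t$ be one plus the number of Phase II pulls of arm $j$ before round $t$. Let $\hat L_j^t(S)$ be the average of $Z(S)$ over those pulls, clipped to $[0,1]$, or zero if there are none. Put
$$g(S,\pi)=\theta_S\big(\underline b(S)-1+\langle L(S),\pi\rangle\big)=\theta_S(\underline b-A\pi)(S).$$
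Define $\hat g_t(S)$ by the first expression with $\hat L^t$ and $\pi^t$ in place of $L$ and $\pi$. Both quantities are zero for the empty group. The remaining parameters are
$$\beta=12\sigma^2\big(m\log(3T)+D\log K+\log T\big),\qquad\alpha=\sqrt{\beta T},\qquad R=\alpha\big(3+4\log(mT)\big).$$
Note that $R=\tilde O(\sqrt{\nu mT})$.

> **Algorithm 1: PanelFair**
>
> Draw the panel.
>
> **Phase I.** For each level $\ell$:
>
> 1. If $c\theta_\ell\le\varepsilon$, set $\underline b=0$ on its seats.
> 2. Otherwise, split its distinct occupants into batches of at most $k$. Poll each batch on $\lceil2(c\theta_\ell/\varepsilon)^2\log(2mKT)\rceil$ pulls of every arm, obtaining sample means $\hat A_{i,j}$. On a seat occupied by $i$, set $\underline b=C_i\big(\max_j\hat A_{i,j}-\varepsilon/(2c\theta_\ell)\big)_+$.
>
> **Phase II.** For $t=1,2,\dots$ until the horizon is reached:
>
> 3. Set $\lambda_t=\exp\big(\sum_{u<t}U_u/(4R)\big)$, $\eta_t=1/(4\alpha\lambda_t)$ and $\pi^t_j\propto\exp\big(-\eta_t\sum_{u<t}f_{u,j}\big)$.
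> 4. Choose $S_t\in\arg\max_S\hat g_t(S)$. Set $\psi_t=\sum_j(\pi_j^t)^2/N_j^t$ and $U_t=\hat g_t(S_t)+\alpha\psi_t/2$.
> 5. Pull $j_t\sim\pi^t$, poll one agent as above, and set
> $$f_{t,j}=\frac{\mathbf 1\{j_t=j\}}{\pi_j^t}\big(Z_t^0+\lambda_t\theta_{S_t}Z_t(S_t)\big)+2\alpha\lambda_t\frac{\pi_j^t}{N_j^t}.$$

The last term of $f_t$ discourages policies whose fairness cannot yet be assessed. It costs any fixed comparator little, but it charges the algorithm enough to cover its estimation error.

We first recall the standard inequality for exponential weights [6, proof of Theorem 3.1].

**Lemma 2.** *Let $f_t\in[0,\infty)^m$, let $\eta_t>0$ be nonincreasing, and let $\pi_j^t\propto\exp(-\eta_t\sum_{u<t}f_{u,j})$. For every $\tau\ge1$ and $\pi\in\Delta_m$,*
$$\sum_{t\le\tau}\Big(\langle f_t,\pi^t-\pi\rangle-\frac{\eta_t}2\sum_j\pi_j^tf_{t,j}^2\Big)\le\frac{\log m}{\eta_\tau}.$$

The next lemma, proved in Appendix B, controls all groups simultaneously.

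**Lemma 3.** *Conditionally on the panel and Phase I, with probability at least $1-1/T$, all rounds $t$ and groups $S$ satisfy*
$$|\hat g_t(S)-g(S,\pi^t)|\le\frac\alpha2\Big(\psi_t+\frac1T\Big).\tag{5}$$

Let $\tau$ be the number of Phase II rounds before (5) first fails, or the length of Phase II if it never fails. The main step of the analysis is the following.

**Lemma 4.** *Condition on a panel and a Phase I outcome with $0\le\underline b\le b$ on every seat. Then*
$$W:=\mathbb E\sum_{t\le\tau}\big(w(\pi^*)-w(\pi^t)\big)\le2R,\qquad\mathbb E\sum_{t\le\tau}U_t\le4R\log(T+2).$$

*Proof.* Write $\mathbb E_t$ for expectation given the history before round $t$. This history determines $\pi^t$, $S_t$, $U_t$, $\lambda_t$ and the event $\{t\le\tau\}$. We have $0\le U_t\le1+\alpha/2\le4R$, so $\lambda_t$ is nondecreasing and bounded. Let $\bar\lambda=\mathbb E\lambda_{\tau+1}$.

Since $\pi^*$ is fair, $g(S_t,\pi^*)\le0$. Hence
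$$\mathbb E_t\langle f_t,\pi^t-\pi^*\rangle\ge w(\pi^*)-w(\pi^t)+\lambda_t\Big(g(S_t,\pi^t)+2\alpha\psi_t-2\alpha\sum_j\frac{\pi_j^*\pi_j^t}{N_j^t}\Big).$$

For the quadratic term, use $(y+y')^2\le2y^2+2y'^2$, the identity $Z_t^0Z_t(S_t)=0$, and (4). Since $m\sigma^2\le\alpha^2/T$, we get
$$\frac{\eta_t}2\,\mathbb E_t\sum_j\pi_j^tf_{t,j}^2\le\eta_t\big(2m\sigma^2\lambda_t^2+4\alpha^2\lambda_t^2\psi_t\big)\le\alpha\lambda_t\Big(\frac1{2T}+\psi_t\Big).$$

For $t\le\tau$, inequality (5) gives $g(S_t,\pi^t)+\alpha\psi_t\ge U_t-\alpha/(2T)$. Also, for each arm $j$,
$$\mathbb E\sum_{t\le\tau}\frac{\lambda_t\pi_j^t}{N_j^t}=\mathbb E\sum_{t\le\tau}\frac{\lambda_t\mathbf 1\{j_t=j\}}{N_j^t}\le\bar\lambda(1+\log T).$$
Taking expectations in Lemma 2 and inserting these bounds yields
$$W+\mathbb E\sum_{t\le\tau}\lambda_tU_t\le\alpha\bar\lambda\,(4\log m+3+2\log T)\le R\bar\lambda .$$

Because $e^y-1\le2y$ on $[0,1]$, we have $\lambda_tU_t\ge2R(\lambda_{t+1}-\lambda_t)$. Telescoping gives
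$$W+R\bar\lambda\le2R,$$
which proves the first claim. As $W\ge-T$ and $R\ge1$, it also gives $\bar\lambda\le T+2$. The second claim follows from $\sum_{t\le\tau}U_t=4R\log\lambda_{\tau+1}$ and Jensen's inequality. ∎

**Theorem 2.** *For every feasible instance and $\varepsilon\in[1/T,c]$, PanelFair satisfies*
$$\mathcal R_{\rm SW}\le\tilde O\big(B(\varepsilon)+\sqrt{\nu mT}\big),\qquad\mathcal R_{\rm FR}\le\tilde O\big(B(\varepsilon)+\varepsilon T+\sqrt{\nu mT}\big).$$
*If $\varepsilon=c$, the terms $B(\varepsilon)$ may be omitted. If the floors are instead arbitrary known numbers in $[0,1]$ that admit a fair policy, one rating per round makes both regrets $\tilde O(\sqrt{\nu mT})$.*

The proof is in Appendix B. Phase I lasts $\tilde O(B(\varepsilon))$ rounds and estimates every weighted group floor within $\varepsilon$. Lemmas 1 and 3 then bound the unfairness of each later round in terms of $U_t$, and Lemma 4 bounds the sum.

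For the mean shortfall, take $k=\min(n,m)$ and $\varepsilon=\max\{1/T,cT^{-1/4}\}$. Theorem 2 gives welfare regret $\tilde O(m\sqrt T)$ and fairness regret $\tilde O(cT^{3/4}+m\sqrt T)$. Up to logarithmic factors, these are the per-capita bounds that RewardFairUCB obtains by polling everyone.

## 5 Regret Lower Bounds

The exploration cost $B(\varepsilon)$ cannot be avoided.

**Theorem 3.** *Let $0<\varepsilon\le c$, and suppose that $\nu=1$ or $\varepsilon\le c/\sqrt n$. For every algorithm, there is a feasible instance with independent Bernoulli rewards and $C_i\in\{0,c/3\}$ on which*
$$\mathcal R_{\rm SW}\ge\tilde\Omega(B(\varepsilon))\qquad\text{or}\qquad\mathcal R_{\rm SW}+\mathcal R_{\rm FR}\ge\tilde\Omega(\varepsilon T).$$

*Proof outline.* The full proof is in Appendix C. We create many disputes, each between two sides. A Hadamard matrix lets one policy favour either side of each dispute, independently of the others. The correct side contains a faction that slightly prefers one hidden arm with low welfare. Every dispute thus requires its own search, and a pull advances at most $k$ searches. This gives the term $\kappa(\varepsilon)/k$ in (2). For the other term, moment matching shows that one search remains expensive even when everyone is polled. ∎

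When $c\le1/\min(n,m)$, these instances satisfy the standing feasibility assumption of [17]. For fixed $n$, $m$ and $c$, Theorem 3 also shows that worst-case welfare regret $\tilde O(\sqrt T)$ forces fairness regret $\tilde\Omega(T^{3/4})$, for every $k$.

*Proof of Theorem 1.* For part 1, take $\varepsilon=(c^2m(1+\kappa/k)/T)^{1/3}$. The assumptions give $1/T\le\varepsilon\le c/\sqrt n$, so $B(\varepsilon)=\varepsilon T$. They also give $\sqrt{\nu mT}\le\sqrt{nmT}\le\varepsilon T$. Theorems 2 and 3 now show that $\mathcal R^*=\tilde\Theta(\varepsilon T)$.

For part 2,
$$B(\varepsilon)=\frac{mc^2}{\varepsilon^2}+\min\Big\{\frac{mc^2\min(n,m)}{k\varepsilon^2},\frac{mc^3}{k\varepsilon^4}\Big\}.$$
The root $\varepsilon_0$ of $B(\varepsilon)=\varepsilon T$ satisfies $\varepsilon_0T=\Theta(\Gamma)$ and $\varepsilon_0\ge1/T$. Apply both theorems with $\varepsilon=\min\{\varepsilon_0,c\}$, for which $B(\varepsilon)\ge\varepsilon T$. This gives the upper bound, and the lower bound $\tilde\Omega(\min\{cT,\Gamma\})$.

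Finally, set all $C_i=0$ and give all agents the same realized reward. This is an ordinary bandit, whose minimax regret is $\Omega(\sqrt{mT})$ for $T\ge m$ [3]. ∎

This last step is the only lower bound that uses dependence between agents' rewards.

## 6 Discussion and Future Work

For the mean or root-mean-square shortfall, the feedback needed to keep minimum reward guarantees is governed by the number of arms. Its cost comes from learning what each agent is owed, since one rating per round is already optimal when the floors are known. Measures that put more weight on small minorities require more feedback, by the amount given in Definition 3.

Our results assume bounded rewards and are tight only up to logarithmic factors. When $\nu$ is large, we have not determined the rate at short horizons or the optimal rate for known floors. PanelFair has a polynomial-time implementation for the mean shortfall (Appendix B), but for general norms Step 4 is an exhaustive search. An efficient version for every norm remains to be found.

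## Appendix A. Missing Proof from Section 3

We use the following form of Bernstein's inequality [4]. If $\bar Y$ is the average of $r$ i.i.d. variables in $[0,1]$ with mean at most $q$, then
$$\mathbb P(|\bar Y-\mathbb E\bar Y|\ge y)\le2e^{-ry^2/(3q)}\qquad(0<y\le q).\tag{6}$$

*Proof of Lemma 1.* Let $\mathcal N$ consist of the policies whose coordinates are multiples of $1/s$. Then $|\mathcal N|=\binom{m+s-1}{s}\le(m+s)^{\min(m,s)}$. We claim that every $\pi$ has some $\pi'\in\mathcal N$ with
$$|v_i(\pi)-v_i(\pi')|\le\varepsilon\quad\text{for all }i.\tag{7}$$

If $s\ge m/\varepsilon$, round the coordinates. Otherwise $s\ge3c\log(4n)/\varepsilon^2$, and we let $\pi'$ be the empirical distribution of $s$ draws from $\pi$. Fix $i$, and write $u=\langle A_i,\pi\rangle$ and $u'=\langle A_i,\pi'\rangle$.

- If $u\le c$, then (6) gives $|u-u'|\le\varepsilon$ except with probability $1/(2n)$.
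- If $u>c$, apply (6) after scaling by $c/u$. Except with the same probability, $u'\ge c-\varepsilon$. Since $b_i\le c$, this gives $v_i(\pi)=0$ and $v_i(\pi')\le\varepsilon$.

A union bound over agents proves the claim.

Fix $\pi'\in\mathcal N$, and let $y_\ell$ be the $(x_{\ell+1}+1)$th largest entry of $v(\pi')$. Split the sorted vector into the ranks $(x_{\ell+1},x_\ell]$ for $\ell\in[h]$, and the top $x_{h+1}$ ranks. The triangle inequality gives
$$\|v(\pi')\|\le\sum_{\ell=1}^h\theta_\ell y_\ell+\frac1T.\tag{8}$$

At least a $2^{-\ell}$ fraction of agents have $v_i(\pi')\ge y_\ell$. In expectation they occupy at least $4D$ seats of level $\ell$. By the Chernoff bound, they occupy fewer than $D$ with probability at most $e^{-D}$. Since $h|\mathcal N|e^{-D}\le1/T$, with probability at least $1-1/T$ they fill a group for every $\pi'$ and every $\ell$.

On this event, take any $\pi$ and a $\pi'$ satisfying (7). If $y_\ell>\varepsilon$, every occupant of the corresponding group has $b_i-\langle A_i,\pi\rangle\ge y_\ell-\varepsilon$. So in all cases $\theta_\ell y_\ell\le G(\pi)+\varepsilon$. By (7) and (8),
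$$\|v(\pi)\|\le h(G(\pi)+\varepsilon)+\varepsilon+1/T\le h(G(\pi)+3\varepsilon).\qquad∎$$

## Appendix B. Fairness and Social Welfare Regret Guarantees of PanelFair

*Proof of Lemma 3.* Generate in advance, independently for each arm, an i.i.d. sequence of polls and ratings. Fix a nonempty group $S$ and counts $r_1,\dots,r_m\in\{0,\dots,T-1\}$. Let $E_j$ be the error of the clipped estimate of $L_j(S)$ from the first $r_j$ samples, and put $Y_j=q_S(r_j+1)E_j^2$.

The variables $q_SZ(S)$ lie in $[0,1]$ and have mean at most $q_S$. Clipping cannot increase the error, and it ensures $|E_j|\le1$. Thus (6) gives $\mathbb P(Y_j\ge y)\le2e^{-y/6}$ for all $y>0$. This also holds when $r_j=0$, because then $Y_j\le1$. Integrating the tail gives $\mathbb Ee^{Y_j/12}\le3$. By independence,
$$\mathbb P\Big(\sum_jY_j\ge y\Big)\le3^me^{-y/12}.$$

Take $y=\beta/\sigma^2$, and a union bound over at most $K^D$ groups and $T^m$ count vectors. By (4), with probability at least $1-1/T$,
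$$\theta_S^2\sum_jN_j^t\big(\hat L_j^t(S)-L_j(S)\big)^2\le\beta\qquad\text{for all }S,t.$$
Cauchy–Schwarz now bounds the left side of (5) by $\sqrt{\beta\psi_t}=\alpha\sqrt{\psi_t/T}\le\frac\alpha2(\psi_t+1/T)$. ∎

*Proof of Theorem 2.* Level $\ell$ has at most $\min\{n,4D2^\ell\}$ distinct occupants. By (3) and the bound on $D$,
$$\theta_\ell^2\min\{n,4D2^\ell\}\le\frac{n\varphi(x_\ell)^2}{x_\ell}\min\{x_\ell,8D\}=\tilde O(\kappa(\varepsilon)).$$
Only levels with $c\theta_\ell>\varepsilon$ are sampled. The length of Phase I is therefore
$$\sum_{\ell=1}^h\tilde O\Big(\frac{mc^2\theta_\ell^2}{\varepsilon^2}\Big(1+\frac{\min\{n,4D2^\ell\}}k\Big)\Big)=\tilde O(B(\varepsilon)),$$
and it is zero when $\varepsilon=c$. Each round adds at most one to either regret. If the horizon ends during Phase I, we are done.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every sample mean at every sampled level $\ell$ has error at most $\varepsilon/(2c\theta_\ell)$. Then every seat of level $\ell$ satisfies
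$$0\le b-\underline b\le\varepsilon/\theta_\ell.\tag{9}$$
On unsampled levels, (9) follows from $b\le c$.

Condition on (9) and on the event of Lemma 1. For $t\le\tau$, inequalities (5) and (9) give $G(\pi^t)\le U_t+\alpha/(2T)+\varepsilon$. By Lemmas 1 and 4, these rounds contribute at most $2R$ to the welfare regret, and at most
$$h\big(4R\log(T+2)+\alpha/2+4\varepsilon T\big)$$
to the fairness regret. The failure events of Lemma 1, Lemma 3 and (9) add at most $3$ to each expectation.

For known floors, set $c=1$, $\varepsilon=1/T$ and $\underline b=b$, and omit Phase I. The same argument applies, since Lemma 1 uses only $b_i\le c$. ∎

**Remark 1 (Population size).** If $\nu=1$, then $h\le\lceil2\log_2T\rceil$ and $D=O(m\log(mT))$. With $\kappa(\varepsilon)$ replaced by $m$, Theorem 2 then has no dependence on $n$, even in its logarithms.

**Remark 2 (Computation).** For the mean shortfall, $K=O(DT)$ and $0\le\theta_SZ_t(S)\le8(h+1)$. Omit the clipping and set $\sigma=8(h+1)$. Hoeffding's inequality gives the tail bound in Lemma 3 for $Y_j=\theta_S^2(r_j+1)E_j^2/\sigma^2$. The bound $U_t\le4R$ still holds, so the analysis is unchanged. Now $\hat g_t(S)$ is additive over the seats of a level, and Step 4 reduces to sorting.

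## Appendix C. Lower Bounds

We prove Theorem 3 using random instances. All regrets below are averaged over the instance, so a lower bound on the average holds for some realization. Section C.2 treats $\kappa(\varepsilon)\ge k$, and Section C.3 treats $\kappa(\varepsilon)<k$.

### C.1 The Instances

**Parameters.** Let $x$ attain the maximum in (2), taking $x=n$ if $\nu=1$. Comparison with the term $x=n$ shows that $\varphi(x)^2\ge x/n$. Put
$$\gamma=c/3,\qquad\zeta=\frac{\varepsilon}{4c\varphi(x)},\qquad\bar d=\min\{x,m,c/\varepsilon^2\}\ge1 .$$
Let $d$ be the largest power of two not exceeding $\max\{1,\bar d/8\}$. Let $z=\max\{1,\lfloor x/(8d)\rfloor\}$ and $r=\lfloor n/(8dz)\rfloor$. Then
$$\frac{\bar d}{16}\le d\le\frac m4,\qquad\frac x{16}\le dz\le\min\Big\{x,\frac n8\Big\},\qquad r\ge\frac n{16x}.\tag{10}$$

If $\nu=1$, then $\zeta=\varepsilon/(4c)$ and $d\le c/\varepsilon^2$. Otherwise $\varepsilon\le c/\sqrt n$, so $\zeta^2\le1/(16x)$, while $d\le x$. In both cases, $\zeta\le1/4$ and $4d\le1/(c\zeta^2)$. Hence $d=ad'$ for powers of two $a\le1/c$ and $d'\le1/\zeta^2$.

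Let $H$ be a $d'\times d'$ Hadamard matrix. Put $\mu=a\gamma(1+\zeta)/2$, so that $2\mu<1/2$.

**Agents.** There are $d$ *disputes*, arranged in $a$ blocks of $d'$. The disputes of a block are indexed by the rows of $H$. Each dispute has two sides $\xi=\pm1$, and each side has $r$ numbered *factions* of $z$ agents. These $2drz\le n/4$ agents are the *claimants*, and they have $C_i=\gamma$. All other agents have $C_i=0$.

**Arms.** Each block has $2d'$ *regular* arms $(l,\pm)$, with $l\in[d']$. Arm $(l,\pm)$ gives mean $\mu(1\pm\xi H_{u,l})$ to side $\xi$ of dispute $u$ in its block, and zero to claimants of other blocks. The other $m'=m-2d\ge m/2$ arms are *decoys*. Non-claimants receive $1$ from regular arms and $0$ from decoys.

Each dispute $u$ has an independent, uniformly random *secret*, consisting of a side $\xi_u$, a faction number and a decoy. That faction of side $\xi_u$ has mean $\frac12+\zeta$ on that decoy. All other claimant means on decoys are $\frac12$. So the secret faction has floor $\gamma(\frac12+\zeta)$, and every other claimant has floor $\gamma/2$. All rewards are independent Bernoulli variables.

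**Feasibility.** Let $\boldsymbol\xi$ be the vector of secret sides in one block, and put $y=\frac\zeta{1+\zeta}H^{-1}\boldsymbol\xi$. The vector $H^{-1}\boldsymbol\xi$ has Euclidean length one, so $\sum_l|y_l|\le\zeta\sqrt{d'}\le1$. There is therefore a distribution on the block's arms in which the masses of $(l,+)$ and $(l,-)$ differ by $y_l$.

Mix these distributions uniformly over the blocks. Side $\xi$ of dispute $u$ then receives $\frac\gamma2(1+\zeta+\xi\xi_u\zeta)$, which meets all of its floors.

**Welfare.** All regular arms have the same welfare, at least $3/4$. Decoys have welfare at most $1/4$. A fair policy on regular arms exists, so if $\delta_t$ is the mass of $\pi^t$ on decoys,
$$\mathbb E[\text{number of decoy pulls}]=\mathbb E\sum_t\delta_t\le2\mathcal R_{\rm SW}.\tag{11}$$

### C.2 The Cost of Polling

**Wrong guesses cause shortfalls.** Fix a round $t$ and a dispute $u$. Let $P_u$ be the mass of $\pi^t$ on the regular arms of its block, and put
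$$Q_u=\sum_lH_{u,l}\big(\pi^t_{(l,+)}-\pi^t_{(l,-)}\big).$$
Call the sign of $Q_u$, with ties resolved as $+1$, the algorithm's *guess* of $\xi_u$. Side $\xi$ receives $\mu(P_u+\xi Q_u)$ from regular arms, and at most $\frac34\delta_t$ from decoys.

Consider the two factions, one on each side, that carry the secret faction number. Put $e_u=\mu(1/a-P_u)$ and $e'_u=\xi_u\gamma\zeta/2-\mu Q_u$. The shortfalls of one member of each sum to at least
$$(e_u+e'_u)_++(e_u-e'_u)_+-\tfrac32\delta_t\ \ge\ e_u+|e'_u|-\tfrac32\delta_t .$$

We have $\sum_ue_u\ge0$, and a wrong guess implies $|e'_u|\ge\gamma\zeta/2$. Let $F_t$ be the fraction of disputes guessed wrongly in round $t$. Applying (1) to these $2dz$ agents gives
$$\|v(\pi^t)\|\ge\varphi(2dz)\Big(\frac{\gamma\zeta}4F_t-\frac34\delta_t\Big)\ge\frac{\varepsilon}{384}F_t-\frac34\delta_t.\tag{12}$$
The last step uses $\varphi(x)/8\le\varphi(2dz)\le1$, which follows from (10).

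**Correct guesses require many ratings.** Let $V_u$ count the ratings given on decoys by claimants of dispute $u$. Put $V=rm/(96\zeta^2)$. Fix the other disputes' secrets, and halt the algorithm just before $V_u$ would exceed $V$. After halting, define all guesses to be $+1$.

Let $\mathbb P_\omega$ be the law of this halted run when dispute $u$ has secret $\omega$. Let $\mathbb P_0$ be its law when no mean in dispute $u$ is raised. Each rating counted by $V_u$ has a different law under exactly one of the $2rm'\ge rm$ secrets. Moreover,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\zeta)\big)=-\tfrac12\log(1-4\zeta^2)\le3\zeta^2 .$$
By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)$ over $\omega$ is at most $3\zeta^2V/(rm)=1/32$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$.

Under $\mathbb P_0$, a guess agrees with a uniformly random side with probability $1/2$. So the halted run guesses correctly in round $t$ with probability at most $5/8$. The original run therefore guesses wrongly with probability at least $3/8-\mathbb P(V_u>V)$.

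**Conclusion.** By (11), $\sum_u\mathbb EV_u\le2k\mathcal R_{\rm SW}$. If $\mathcal R_{\rm SW}\le dV/(16k)$, Markov's inequality gives $\mathbb EF_t\ge1/4$ for every $t$. Then (11) and (12) yield
$$\mathcal R_{\rm FR}+\tfrac32\mathcal R_{\rm SW}\ge\varepsilon T/1536 .$$
Otherwise, (10) gives
$$\mathcal R_{\rm SW}>\frac{drm}{1536\,k\zeta^2}=\Omega\Big(\frac{mc^2\kappa(\varepsilon)}{k\varepsilon^2}\Big).$$
This proves Theorem 3 when $\kappa(\varepsilon)\ge k$.

### C.3 The Cost That Remains Under Full Feedback

If many agents with independent rewards had the same raised mean, averaging their ratings would reveal it quickly. We prevent this by randomizing the means. Put
$$M=\lceil\log_2(16n)\rceil,\qquad\Lambda=\frac\varepsilon{4c},\qquad N=\Big\lfloor\frac{c^2}{\varepsilon^2}\Big\rfloor,$$
and redefine $\zeta=\Lambda/(16M^2)$.

**Two priors.** Chebyshev's extremal inequality states that a polynomial of degree at most $M$, bounded by $1$ on $[-1,1]$, is bounded by $\cosh(M\operatorname{arccosh}y)$ at each $y\ge1$. Also $\operatorname{arccosh}(1+y)\le\sqrt{2y}$. After rescaling, every polynomial $P$ of degree at most $M$ satisfies
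$$|P(\zeta)|\le\cosh(\tfrac12)\max_{[-\Lambda,0]}|P|\le\tfrac97\max_{[-\Lambda,0]}|P|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega^+-\omega^-$ on $[-\Lambda,0]$, of total variation at most $9/7$, that integrates each such $P$ to $P(\zeta)$. Taking $P=1$ shows that $\omega^+$ and $\omega^-$ have masses $\omega_0$ and $\omega_0-1$, where $1\le\omega_0\le8/7$. The probability measures
$$\mathsf P_0=\omega^+/\omega_0,\qquad\mathsf P_1=(\omega^-+\text{a unit mass at }\zeta)/\omega_0$$
have the same first $M$ moments, and $\mathsf P_1(\{\zeta\})\ge7/8$.

Draw $y$ from either prior, and toss a coin with mean $\frac12+y$ a total of $N$ times. Write the outcomes as $\chi_1,\dots,\chi_N\in\{\pm1\}$. Their density relative to fair coins is $\mathbb E_y\prod_i(1+2y\chi_i)$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$4\sum_{l>M}\binom Nl(2\Lambda)^{2l}\le4\sum_{l>M}4^{-l}=\tfrac43\,4^{-M}.$$
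Their total variation distance is therefore at most $2^{-M}\le1/(16n)$.

**The instances.** Use Section C.1 with $a=d=r=1$, $z=\lfloor n/8\rfloor$ and the new $\zeta$. The secret is now a side $\xi$ and a decoy $J$. Replace each claimant's mean on each decoy by an independent value $\frac12+y$. Draw $y$ from $\mathsf P_1$ for side $\xi$ on arm $J$, and from $\mathsf P_0$ otherwise. No floor exceeds its value in Section C.1, so feasibility and (11) still hold.

**Indistinguishability.** Halt the algorithm just before its number of decoy pulls would exceed $V=m'(N+1)/16$. Compare this run with a null run, independent of the secret, in which every $y$ is drawn from $\mathsf P_0$.

The two reward tables can be coupled to agree on all arms other than $J$. Except with probability $n2^{-M}\le1/16$, they also agree on the first $N$ pulls of $J$. The halted null run pulls at most $m'/16$ decoys more than $N$ times, so $J$ is among them with probability at most $1/16$. Outside these two events, the runs coincide. Hence the halted run guesses $\xi$ correctly in any given round with probability at most $5/8$.

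**Conclusion.** Suppose $\mathcal R_{\rm SW}\le V/16$. By (11) and Markov's inequality, the original run guesses wrongly in each round with probability at least $1/4$.

A given member of side $\xi$ has mean $\frac12+\zeta$ on $J$ with probability at least $7/8$. So with probability at least $1/8$, she has this mean and the guess is wrong. She then receives at most $\gamma(1+\zeta)/2$ from regular arms, and her shortfall is at least $\gamma\zeta/2-\frac34\delta_t$.

By (1), the norm dominates the mean shortfall. Since $z/n\ge1/16$, summing over rounds and using (11) gives
$$\mathcal R_{\rm FR}+\tfrac32\mathcal R_{\rm SW}\ge\frac{\gamma\zeta T}{256}=\Omega\Big(\frac{\varepsilon T}{\log^2n}\Big).$$
Otherwise, $\mathcal R_{\rm SW}>V/16=\Omega(mc^2/\varepsilon^2)$, which is $\Omega(B(\varepsilon))$ when $\kappa(\varepsilon)<k$. This completes the proof of Theorem 3. ∎
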